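# Estimating Rare Activations in Time-Decaying Subadditive Threshold Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When influence decays with time, a distant individual may be activated with exponentially small probability, and neither simulation nor reverse sketching can see it. We ask whether this probability can still be computed with small relative error. We study threshold models with independent random delays in which each vertex responds to its neighbors through a subadditive function that does not increase when their influence arrives later. They include the time-varying independent cascade and linear threshold models, as well as models with no live-edge representation. For integer times written in binary and rational data, we give a fully polynomial randomized approximation scheme for the activation probability of any vertex in any directed graph. To our knowledge, none was known even for the ordinary linear threshold model. We can also sample, approximately, a cascade conditioned on reaching the vertex. If either decay or subadditivity is relaxed by any fixed factor, approximation within $2^{n^c}$ becomes NP-hard for some $c>0$.

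## 1 Introduction

Ohsaka, Yamaguchi, Kakimura, and Kawarabayashi [18] introduced the *time-varying independent cascade (TV-IC)* and *time-varying linear threshold (TV-LT)* models. In both, influence crosses an edge after a random delay, and its strength is a nonincreasing function of the arrival time. They proved that the expected number of activated vertices is submodular, and they maximized it by sampling reverse influence (RI) sets. We consider the individual terms of this expectation. *Given a seed set and one target vertex, can we find the probability that the target is activated, up to a factor $1\pm\epsilon$, in polynomial time?* Two features make this difficult.

*Rare Activations.* Consider the TV-IC model with one seed, unit delays, out-degrees at most $\Delta$, and edge probabilities $e^{-ct}$. A vertex at distance $\ell$ is activated with probability at most $\sum_{j\ge \ell}\Delta^j e^{-cj(j+1)/2}$. For fixed $c$ and $\Delta$, polynomially many simulations therefore say essentially nothing about vertices more than $O(\sqrt{\log n})$ hops away. The same holds for RI sets. Small probabilities are thus typical under decay. They matter when we compare possible sources of a rumor that has reached someone, or choose seeds to reach a remote target.

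*Threshold Behavior.* Without time and with independent edges, the question is two-terminal network reliability, for which Feng, Fu, and Guo recently found an approximation scheme [8]. In a threshold model, however, the edges entering a vertex interact. A failed attempt raises the chance that the next one succeeds. Moreover, the activated set need not be a reachable set in any random graph, so an activation need not have a path as its witness.

### 1.1 Contributions

We answer the question affirmatively, under assumptions that cannot be weakened by any constant factor unless NP $\subseteq$ BPP.

- **A common model (Sect. 3):** We define threshold models with independent delays under two conditions, *decay* and *subadditivity*. They contain TV-IC, TV-LT, and the submodular general threshold model.
- **An approximation scheme (Sect. 4):** For integer times up to $M$, we estimate an activation probability $\pi$ within $\epsilon(\pi+2^{-b})$ in time polynomial in the graph size, $b$, $\log M$, and $1/\epsilon$. For rational data this is a fully polynomial randomized approximation scheme (FPRAS). It yields conditional sampling and, when $\pi$ is submodular, near-optimal greedy seeding of a rare target. The estimate extends to continuous time when the decay is Lipschitz and the delays satisfy a mild tail bound.
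- **Hardness (Sect. 5):** Fix $\gamma>0$. If influence may grow by a factor $1+\gamma$, or if subadditivity may fail by a factor $1-\gamma$, then approximation within $2^{n^c}$ is NP-hard for some $c>0$.

## 2 Related Work

Kempe et al. [13] formulated influence maximization and the general threshold model. Mossel and Roch [15] proved that submodular thresholds give a submodular final spread. Our Lemma 2 uses their idea of running two processes with thresholds $\theta$ and $1-\theta$. Exact evaluation of the spread is #P-hard for both the independent cascade (IC) and linear threshold (LT) models [3, 4]. Sampling methods [2, 7, 20] estimate the total spread, which is at least one and hence not a rare quantity. Nguyen et al. [17] estimate the spread outside the seed set with relative error by conditioning on a nontrivial first step. These methods do not control the relative error at a prescribed distant vertex.

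The closest results concern network reliability, that is, the IC model without time. Feng and Guo [9] gave an FPRAS for acyclic graphs. Feng, Fu, and Guo [8] gave one for all directed graphs, and Chen and Liu [5] obtained another through common bases of matroids. These results assume independently present edges. Like [8], we restart explorations from saved states and use Harris's inequality [10]. The analysis in [8] decomposes paths in a search tree, which is not available here. On static IC instances, their algorithm is much faster than ours.

Our estimator is a form of multilevel splitting [12, 1], whose efficiency is known to depend on a good importance function [6]. The work here lies in showing that such a function exists for threshold models, has a short description, and can be computed. Refining importance weights in stages recalls the permanent algorithm of Jerrum, Sinclair, and Vigoda [11], although we use no Markov chain mixing and never modify the instance. Building AND gates from slightly nonsubmodular vertices, as in Sect. 5, goes back to Li et al. [14].

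## 3 Time-Varying Threshold Model

### 3.1 Model Definition

Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ edges, and no isolated vertex. Vertices and edges are both called *sites*, and there are $N=n+m\le 3m$ of them. For a horizon $M\ge 2$, times lie in $\mathbb T=\{0,\dots,M\}\cup\{\infty\}$, and any time beyond $M$ is replaced by $\infty$. For vectors of times, $a\wedge a'$ is the coordinatewise minimum, and $a^{[t]}$ is $a$ with every entry larger than $t$ replaced by $\infty$.

Each site $i$ has an independent variable $\theta_i$, uniform on $(0,1]$. An edge $e$ has the *delay* $d_e(\theta_e)\ge1$, where $d_e$ is the nondecreasing quantile function of its delay distribution. A vertex $v$ has the *threshold* $\theta_v$ and a *response function* $\varphi_v$. This function maps the vector of arrival times on the edges entering $v$ to $[0,1]$, and $\varphi_v(\infty,\dots,\infty)=0$. We assume:

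- **(D) Decay.** If $a\le a'$, then $\varphi_v(a)\ge\varphi_v(a')$.
- **(S) Subadditivity.** $\varphi_v(a\wedge a')\le\varphi_v(a)+\varphi_v(a')$.

A *start vector* $y\in\mathbb T^{V\cup E}$ forces each site $i$ to fire by time $y_i$. The *run* $T=T(y,\theta)$ is defined by

$$
\begin{aligned}
T_e&=\min\{y_e,\;T_u+d_e(\theta_e)\}&&\text{for } e=(u,v),\\
T_v&=\min\bigl\{y_v,\;\min\{t\le M:\varphi_v(T^{[t]})\ge\theta_v\}\bigr\}&&\text{for } v\in V,
\end{aligned}
$$

where $\varphi_v$ reads only the edges entering $v$, and $\min\emptyset=\infty$. Delays are positive, so these equations determine $T$ in order of time, with edges before vertices at equal times.

Fix a target $z\in V$, and let $\pi(y)=\Pr[T_z<\infty]$. We write $\pi(A)$ when a seed set $A\subseteq V$ starts at time $0$ and nothing else is forced. We write $\pi_i(t)$ when only the site $i$ starts, at time $t$, and set $\pi_i(\infty)=0$. In the terminology of [18], $\pi_i(t)$ is the probability that the latest activation time of $i$ is at least $t$.

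We access $\varphi_v$ and $d_e$ through evaluation oracles. As in [8], arithmetic operations and uniform draws have unit cost.

### 3.2 Examples

Below, $p_e$ and $q_e$ are nonnegative, nonincreasing, and zero at $\infty$.

**Example 1 (TV-IC).** Let $\varphi_v(a)=1-\prod_e(1-p_e(a_e))$, with $p_e\le1$. An inactive vertex is then activated by a new arrival on $e$ at time $t$ with conditional probability $p_e(t)$. Condition (S) follows from $1-\varphi_v(a\wedge a')\ge(1-\varphi_v(a))(1-\varphi_v(a'))$.

**Example 2 (TV-LT).** Let $\varphi_v(a)=\sum_e q_e(a_e)$, with $\sum_e q_e(0)\le1$. Constant weights, unit delays, and $M=n$ give the LT model.

**Example 3 (Saturating responses).** Let $\varphi_v(a)=\psi(\sum_e q_e(a_e))$, where $\psi$ is concave and nondecreasing, with values in $[0,1]$ and $\psi(0)=0$. RI sets may fail to exist. Suppose that one, two, and three seeded in-neighbors activate $v$ with probabilities $\frac12$, $1$, and $1$. By inclusion–exclusion, an RI set would contain all three with probability $\frac32-3+1<0$. See [19] for the general criterion.

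**Example 4 (Nonsubmodular responses).** Conditions (D) and (S) are preserved by taking maxima. Thus a vertex may respond to the most persuasive of several circles of friends. Also, any monotone subadditive function of the set of arrived edges is allowed.

### 3.3 Approximability of Activation Probabilities

Our main result is the following.

**Theorem 1.** *Assume (D) and (S). Given a set $A$ of $k\ge1$ seeds, a target $z$, an integer $b\ge1$, and $\epsilon,\delta\in(0,1)$, a randomized algorithm returns $\hat\pi$ such that*

$$|\hat\pi-\pi(A)|\le\epsilon\,(\pi(A)+2^{-b})$$

*with probability at least $1-\delta$. It performs $\tilde O(m^4b^4\log M+km^3b^2\epsilon^{-2})$ simulation steps, each using $O(1)$ oracle calls and $\tilde O(m+b)$ operations. Here $\tilde O$ hides factors logarithmic in $m$, $b$, $\log M$, and $1/\delta$.*

Call an instance *$B$-bounded* if every positive value of a response function, and every positive probability of a delay value, is at least $2^{-B}$. A TV-IC or TV-LT instance given by rational step functions and delay tables, with times in binary, is $B$-bounded for $B$ at most the input length.

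**Corollary 1.** *For $B$-bounded instances satisfying (D) and (S), the following tasks take time polynomial in $m$, $B$, $\log M$, $1/\epsilon$, and $\log(1/\delta)$.*

1. *Estimate $\pi(A)$ within a factor $1\pm\epsilon$, with probability at least $1-\delta$.*
2. *If $\pi(A)>0$, sample a run within total variation distance $\epsilon$ of its law conditioned on $T_z<\infty$.*
3. *If $A\mapsto\pi(A)$ is submodular, choose $k$ seeds from a given candidate set that maximize $\pi$ within a factor $1-1/e-\epsilon$, with probability at least $1-\delta$.*

The hypothesis of item 3 holds for TV-IC and TV-LT, which admit RI sets for each target [18, Sect. 5].

The proof of Theorem 1 runs as follows. We simulate the cascade, cloning partial cascades that look promising and discarding some of the others. The promise of a partial cascade is the sum of $\pi_i(T_i)$ over all sites that have fired. By subadditivity, this sum bounds the chance of success from above, which controls the variance. By Harris's inequality, its expectation exceeds $\pi(A)$ by only a polynomial factor, which controls the number of clones. The functions $\pi_i$ are unknown, but knowing them down to $2^{-b}$ suffices to estimate them down to $2^{-b-1}$. Finally, decay makes them monotone, so short step functions describe them.

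### 3.4 Three Inequalities

**Lemma 1.** *Let $T=T(y,\theta)$ and $T'=T(y',\theta')$. Suppose that each site $i$ satisfies either $T'_i\le T_i$, or both $\theta'_i\le\theta_i$ and $T'_i\le y_i$. Then $T'\le T$. In particular, $T(y,\theta)$ is nondecreasing in $y$ and $\theta$.*

*Proof.* Otherwise, choose $i$ with $T_i<T'_i$ and $t=T_i$ smallest, preferring edges. Then $\theta'_i\le\theta_i$ and $t<y_i$, so $i$ fired in $T$ by its own rule. If $i$ is an edge with tail $u$, then $T_u<t$, so $T'_u\le T_u$ and hence $T'_i\le t$. If $i$ is a vertex, then $T'^{[t]}\le T^{[t]}$ on its entering edges. By (D), $\varphi_i(T'^{[t]})\ge\theta_i\ge\theta'_i$, and again $T'_i\le t$. Both cases are contradictions. $\square$

The next lemma replaces the union bound over paths that a live-edge model would provide. It is the only place where (S) is used.

**Lemma 2.** *For all start vectors, $\pi(y\wedge y')\le\pi(y)+\pi(y')$. Hence $\pi(y)\le\sum_i\pi_i(y_i)$.*

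*Proof.* Fix the delays. Let $T$ be the run from $y$ with thresholds $\theta_v$, and let $T'$ be the run from $y'$ with thresholds $1-\theta_v$. Put

$$\alpha_v(t)=\varphi_v(T^{[t]}),\qquad \beta_v(t)=\varphi_v(T'^{[t]}),\qquad s_v(t)=\min\{1,\alpha_v(t)+\beta_v(t)\}.$$

These are nondecreasing in $t$ and zero at $t=-1$. Say that $v$ is *hit by time $t$* if $\theta_v\le\alpha_v(t)$ or $\theta_v\ge1-\beta_v(t)$. In that case $\min\{T_v,T'_v\}\le t$.

We build new thresholds $\theta^*$ using additional independent randomness. If $v$ is first hit at time $t$, draw $\theta^*_v$ uniformly from $(s_v(t-1),s_v(t)]$. If $v$ is never hit, draw it uniformly from $(s_v(M),1]$. Almost surely, $v$ is hit by time $t$ if and only if $\theta_v^*\le s_v(t)$.

We claim that the $\theta^*_v$ are independent and uniform. Let $\mathcal H_t$ record, for all vertices, the outcomes of both comparisons at all times up to $t$, together with the values $\theta^*_v$ of the vertices hit so far. Since delays are positive, $\mathcal H_{t-1}$ determines every $\alpha_v(t)$ and $\beta_v(t)$. The recorded comparisons confine each $\theta_v$ to an interval. So, given $\mathcal H_{t-1}$, the thresholds are independent, and that of a vertex not yet hit is uniform on $(\alpha_v(t-1),1-\beta_v(t-1))$. Such a vertex is therefore hit at time $t$ with probability

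$$\frac{s_v(t)-s_v(t-1)}{1-s_v(t-1)}.$$

Take bounded measurable functions $f_v$. Let $m_v(t)=f_v(\theta^*_v)$ if $v$ is hit by time $t$, and otherwise let $m_v(t)$ be the average of $f_v$ over $(s_v(t),1]$. Given $\mathcal H_{t-1}$, the variables $m_v(t)$ are independent with means $m_v(t-1)$. Thus $\mathbb E\prod_v m_v(t)$ does not depend on $t$. Comparing $t=M$ with $t=-1$ gives $\mathbb E\prod_vf_v(\theta^*_v)=\prod_v\int_0^1f_v$, which proves the claim.

Let $T^*$ be the run from $y\wedge y'$ with thresholds $\theta^*$ and the same delays. It remains to show $T^*\ge T\wedge T'$. Otherwise, choose a violating site with $t=T^*_i$ smallest, preferring edges. It fired by its own rule, since $T\wedge T'\le y\wedge y'$. It is not an edge, since its tail would be an earlier violation. So it is a vertex $v$, and $T^{*[t]}\ge T^{[t]}\wedge T'^{[t]}$ on the edges entering $v$. By (D) and (S),

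$$\theta^*_v\le\varphi_v(T^{*[t]})\le\varphi_v(T^{[t]}\wedge T'^{[t]})\le s_v(t).$$

Hence $v$ is hit by time $t$, a contradiction. $\square$

We use Harris's inequality [10] in the following form: two events that are both decreasing in a finite family of independent real variables are nonnegatively correlated.

**Lemma 3.** *Let $T=T(y,\theta)$. For every site $i$ and integer $b\ge0$, we have $\mathbb E[\pi_i(T_i)]\le 2^{-b}+b\,\pi(y)$.*

*Proof.* Fix $t\le M$. Consider the event $T_i\le t$, and the event that $z$ fires in the run with the same $\theta$ in which only $i$ starts, at time $t$. By Lemma 1, both events are decreasing in $\theta$, and together they imply $T_z<\infty$. Harris's inequality gives

$$\Pr[T_i\le t]\;\pi_i(t)\le\pi(y).$$

Since $\pi_i$ is nonincreasing, choosing the largest $t$ with $\pi_i(t)>u$, if there is one, yields $\Pr[\pi_i(T_i)>u]\le\pi(y)/u$. Integrate this bound over $u\in[2^{-b},1]$, and use the bound $1$ for smaller $u$. $\square$

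## 4 Splitting Algorithm

In Sects. 4.1 and 4.2, the start vector $y^0$ is either a set of $k$ seeds at time $0$, or a single site at some time (in which case $k=1$). Each starting site then fires exactly at its start time. We abbreviate $\pi=\pi(y^0)$.

### 4.1 Step-by-Step Simulation

A *state* $x$ consists of a *record* $y$ of the firing times found so far, together with marks showing which edges have been *drawn* and which have been *processed*. Initially $y=y^0$, and a starting edge counts as drawn. Given a number $\xi\in(0,1]$, the next state $\mathrm{next}(x,\xi)$ is obtained by the first applicable rule, with ties broken in a fixed order.

1. If an undrawn edge $e=(u,v)$ has $y_u<\infty$, mark it drawn and set $y_e=y_u+d_e(\xi)$.
2. If some unprocessed edge has a finite recorded time, take an earliest one, $e=(u,v)$, and mark it processed. Let $c$ and $c'$ be the values of $\varphi_v$ on the processed arrivals before and after adding $e$. If $y_v=\infty$ and $c+(1-c)\xi\le c'$, set $y_v=y_e$.
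3. Otherwise, do nothing.

With independent uniform numbers $\xi$, this is the run $T(y^0,\theta)$ with decisions deferred. Indeed, in rule 2 the threshold of an inactive vertex is conditionally uniform on $(c,1]$. Let $X_0,\dots,X_{2m}$ be the resulting states. Every finite entry of a record equals the corresponding entry of $T$, and the last record is $T$ itself.

Let $\mathrm{val}(x)$ be the probability that $z$ eventually fires when the simulation continues from $x$.

**Lemma 4.** *If $x$ has record $y$, then $\mathrm{val}(x)\le\sum_i\pi_i(y_i)$. Moreover, $\xi\cdot\mathrm{val}(\mathrm{next}(x,\xi))\le\mathrm{val}(x)$ for every $\xi$.*

*Proof.* Given the history leading to $x$, the vector $\theta$ is uniform on a product of intervals. If $y_i=\infty$, the interval of $i$ has the form $(c_i,1]$. For these sites put $\theta'_i=(\theta_i-c_i)/(1-c_i)\le\theta_i$, and for the other sites draw $\theta'_i$ afresh. Then $\theta'$ is uniform on the cube.

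Lemma 1 gives $T(y,\theta')\le T(y^0,\theta)$: sites with $y_i<\infty$ satisfy its first alternative, and the others satisfy the second. Hence $\mathrm{val}(x)\le\pi(y)$, and Lemma 2 proves the first claim.

A step reveals at most the subinterval in which one coordinate of $\theta$ lies, and these subintervals are ordered as $\xi$ is. Success is decreasing in that coordinate, so $\mathrm{val}(\mathrm{next}(x,\xi))$ is nonincreasing in $\xi$. Its integral over $(0,1]$ is $\mathrm{val}(x)$, which proves the second claim. $\square$

It is important that the bound sums over *all* sites that have fired. A site whose attempts have all failed still makes later attempts more likely to succeed.

### 4.2 Estimation with a Guide

*Algorithm Description.* Let $b\ge0$ and $\eta=2^{-b}$. A *$b$-guide* is a family of functions $g_i$ such that

$$\pi_i(t)+\eta\le g_i(t)\le3(\pi_i(t)+\eta)\qquad\text{for all sites } i\text{ and all } t\le M.$$

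For a state $x$ with record $y$, define $h(x)=\sum_{i:\,y_i<\infty}g_i(y_i)$. Lemmas 1–4 give

$$h(x)\ge\max\{\mathrm{val}(x),\eta\},\tag{1}$$

$$\pi+\eta\le h(X_0)\le3k(\pi+\eta),\tag{2}$$

$$\mathbb E\,h(X_j)\le3N(b+2)(\pi+\eta)\qquad(0\le j\le 2m).\tag{3}$$

A single step may itself be exponentially unlikely, so we also bias $\xi$ toward zero. Choose $j$ uniformly from $\{0,\dots,b\}$, and then $\xi$ uniformly from $(0,2^{-j}]$. The density of $\xi$ is $(b+1)^{-1}\sum_{j\le b:\,\xi\le2^{-j}}2^j$. Let $\ell(\xi)$ be its reciprocal. Keeping only the largest term shows that

$$\ell(\xi)\le(b+1)\max\{\eta,2\xi\}.\tag{4}$$

---

**Algorithm 1.** Guided splitting.

**Require:** a start vector $y^0$, a $b$-guide $g$, an accuracy $\epsilon$.

1. Set $K\leftarrow\lceil48km(2b+3)/\epsilon^2\rceil$ and $\lambda\leftarrow h(X_0)/K$.
2. Create $K$ particles in state $X_0$.
3. Repeat $2m$ times, independently for each current particle $x$:
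   - Draw $\xi$ from the biased density, and set $x'\leftarrow\mathrm{next}(x,\xi)$.
   - Set $r\leftarrow\ell(\xi)\,h(x')/h(x)$.
   - Replace $x$ by $\lfloor r\rfloor$ or $\lceil r\rceil$ copies of $x'$, at random with mean $r$.
4. Return $Z=\sum\lambda/h(x)$, summed over the final particles in which $z$ has fired.

---

*Theoretical Analysis.*

**Lemma 5.** *Algorithm 1 satisfies $\mathbb EZ=\pi$ and $\mathrm{Var}\,Z\le\epsilon^2(\pi+\eta)^2/8$. The expected number of particles it creates is $O(km^3(b+1)^2\epsilon^{-2})$.*

*Proof.* Give a particle in state $x$ the weight $\lambda/h(x)$, and let $\mathcal P_j$ be the multiset of particles after $j$ steps. The choice of $r$ and induction on $j$ give, for every function $f$,

$$\mathbb E\sum_{x\in\mathcal P_j}\frac{\lambda}{h(x)}f(x)=\mathbb Ef(X_j).\tag{5}$$

Taking $f=h$ and using (2) and (3), we get $\mathbb E|\mathcal P_j|\le3N(b+2)K$. Summing over $j$ bounds the number of particles.

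Let $W_j=\sum_{x\in\mathcal P_j}\lambda\,\mathrm{val}(x)/h(x)$. This is a martingale with $W_0=\pi$ and $W_{2m}=Z$. Consider one particle $x$ that produces $\kappa$ copies of $x'$, and let $Y=\kappa\lambda\,\mathrm{val}(x')/h(x')$ be its contribution to the next sum. By (4), Lemma 4, and (1),

$$\ell(\xi)\,\mathrm{val}(x')\le(b+1)\max\{\eta,2\,\mathrm{val}(x)\}\le2(b+1)h(x).$$

Since $\mathbb E[\kappa^2\mid\xi]\le r^2+r$, we obtain

$$
\begin{aligned}
\mathbb EY^2&\le\frac{\lambda^2}{h(x)}\,\mathbb E\left[\ell(\xi)\,\mathrm{val}(x')\left(\frac{\ell(\xi)\,\mathrm{val}(x')}{h(x)}+\frac{\mathrm{val}(x')}{h(x')}\right)\right]\\
&\le(2b+3)\,\lambda^2\,\frac{\mathrm{val}(x)}{h(x)}.
\end{aligned}
$$

The particles branch independently, so the conditional variance of $W_{j+1}$ is at most $(2b+3)\lambda W_j$. Hence $\mathrm{Var}\,Z\le2m(2b+3)\lambda\pi$. By (2), $\lambda\le3k(\pi+\eta)/K$, and the choice of $K$ completes the proof. $\square$

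We abort an execution, returning $0$, when it would exceed eight times the bound on the expected number of particles. By the inequalities of Chebyshev and Markov, an execution has error at most $\epsilon(\pi+\eta)$ with probability at least $3/4$. The median of $O(\log(1/\delta))$ executions achieves this with probability $1-\delta$. We call this the *amplified estimator*.

### 4.3 Computing the Guide

*Algorithm Description.* The constant $g\equiv2$ is a $0$-guide. Algorithm 2 turns a $b$-guide into a $(b+1)$-guide.

---

**Algorithm 2.** Guide refinement.

**Require:** a $b$-guide $g$. Let $\eta'=2^{-b-1}$. For each site $i$:

1. To *sample* a time $t$, estimate $\pi_i(t)$ by the amplified estimator with guide $g$ and $\epsilon=1/20$. Let $\tilde R(t)$ be the estimate plus $\eta'$.
2. Sample $0$ and $M$.
3. While consecutive sampled times $t<t'$ satisfy $t'-t\ge2$ and $\tilde R(t)>2\tilde R(t')$, sample $\lfloor(t+t')/2\rfloor$.
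4. Define $g'_i(t)$ as $\tilde R(t^-)/0.9$, rounded up to a multiple of $\eta'/2$, where $t^-$ is the largest sampled time not exceeding $t$.

---

*Theoretical Analysis.*

**Lemma 6.** *If all estimates meet their error bounds, then Algorithm 2 samples $O((b+1)\log M)$ times per site and returns a $(b+1)$-guide.*

*Proof.* The function $R(t)=\pi_i(t)+\eta'$ is nonincreasing, with values in $[\eta',2]$. Each estimate has error at most $(\pi_i(t)+2\eta')/20$, so $0.9R\le\tilde R\le1.1R$ at sampled times.

An interval $[t,t']$ is bisected only if $R(t)>1.6R(t')$. The intervals at one depth of the bisection have disjoint interiors, so at most $\log_{1.6}(2/\eta')\le2(b+2)$ of them are bisected. There are $O(\log M)$ depths.

For every $t$, we have $g'_i(t)\ge R(t^-)\ge R(t)$. If $t$ is sampled, then $\tilde R(t^-)\le1.1R(t)$. Otherwise, the next sampled time $t^+$ satisfies $\tilde R(t^-)\le2\tilde R(t^+)\le2.2R(t)$. In either case, $g'_i(t)\le2.45R(t)+\eta'/2\le3R(t)$. $\square$

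Errors do not accumulate over the rounds, because Algorithm 1 is unbiased whichever guide it uses. The rounding in line 4 keeps every guide value to $O(b+1)$ bits.

### 4.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Apply Algorithm 2 a total of $b$ times, starting from the $0$-guide, and abort if the bound of Lemma 6 is exceeded. This makes $O(mb^2\log M)$ calls to the amplified estimator. Give each call a failure probability small enough that all succeed with probability $1-\delta/2$. By Lemma 5, each call takes $\tilde O(m^3b^2)$ steps.

Finally, call the amplified estimator on $A$ with accuracy $\epsilon$ and failure probability $\delta/2$. Each step copies a state, evaluates at most two oracle values, computes $\ell(\xi)$, and looks up at most one guide value. $\square$

*Proof of Corollary 1.* The run is the same for all $\theta$ in the box $(0,2^{-B}]^{V\cup E}$: each delay takes its least possible value, and each vertex fires at its first positive response. By Lemma 1, no run is earlier than this one. Thus one simulation decides whether $\pi(A)=0$, and otherwise $\pi(A)\ge2^{-BN}$. Theorem 1 with $b=BN$ and accuracy $\epsilon/2$ proves item 1.

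For item 2, execute Algorithm 1 once with this $b$. Output a final particle in which $z$ has fired, chosen with probability proportional to its weight. If there is none, output anything. For a set $F$ of runs, let $P_F$ be the probability, given the particles, that the output lies in $F$. By (5), $\mathbb E[ZP_F]=\Pr[T\in F,\ T_z<\infty]$. Therefore

$$\bigl|\mathbb EP_F-\Pr[T\in F\mid T_z<\infty]\bigr|=\bigl|\mathbb E[P_F(1-Z/\pi)]\bigr|\le\frac{\sqrt{\mathrm{Var}\,Z}}{\pi}\le\epsilon.$$

Allow the guide to fail with probability $\epsilon$, and abort at $1/\epsilon$ times the bound on the expected number of particles. This adds at most $2\epsilon$ to the distance, and we rescale $\epsilon$.

For item 3, run the greedy algorithm with estimates of relative error $\epsilon/(2k)$. Each choice loses at most $\epsilon\,\mathrm{OPT}/k$ against the exact greedy choice. The standard recurrence [16] then gives value at least $(1-1/e-\epsilon)\mathrm{OPT}$. $\square$

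### 4.5 Continuous Time

The running time is logarithmic in $M$, so we can afford an exponentially fine grid.

**Proposition 1.** *Consider the model with real times, positive delays, no horizon, and conditions (D) and (S). Let $\eta\in(0,1)$ and $\Lambda,D\ge1$. Suppose that $\varphi_v(a+s\mathbf 1)\ge\varphi_v(a)-\Lambda s$ for all $v$, $a$, and $s\ge0$, and that $\Pr[D<d_e<\infty]\le\eta/m$ for all $e$. Then rounding gives an integer-time instance with $M=O(\Lambda Dn^3/\eta)$ in which $\pi(A)$ changes by at most $2\eta$.*

*Proof.* Replacing delays above $D$ by $\infty$ changes the run with probability at most $\eta$. Next, round all delays up to multiples of $\omega=\eta/(\Lambda n^2)$. In units of $\omega$, all finite times are at most $n\lceil D/\omega\rceil$. By the argument of Lemma 1, rounding does not increase $\pi(A)$.

Conversely, list the vertices activated before rounding as $v_0,v_1,\dots$ in order of time. In the rounded instance, lower every threshold by $\Lambda n\omega$. We claim that $v_j$ then fires at most $j\omega$ later than before. Indeed, the arrivals that activated a nonseed $v_j$ came from earlier vertices in the list. By induction they are at most $j\omega$ late, which costs at most $\Lambda j\omega$ in response. Lowering the thresholds changes their joint law by at most $\Lambda n^2\omega=\eta$ in total variation. $\square$

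This covers the settings in the experiments of [18]: Weibull delays with fixed parameters, and exponential or reciprocal decay (the latter capped at $1$).

## 5 Hardness Beyond Decay and Subadditivity

Ohsaka et al. [18] observed that increasing edge probabilities destroy submodularity. For rare activations, an arbitrarily small increase destroys approximability, and so does an arbitrarily small failure of (S).

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$. For some $c>0$, approximating $\pi(A)$ within a factor $2^{n^c}$ is NP-hard in each of the following cases, even with one seed, unit delays, and explicit rational data.*

- *(a) The TV-IC or TV-LT model, where each edge function $p$ is only required to satisfy $p(t')\le(1+\gamma)p(t)$ for $t\le t'$.*
- *(b) Acyclic graphs with time-independent responses that satisfy (D) and $(1-\gamma)\varphi_v(a\wedge a')\le\varphi_v(a)+\varphi_v(a')$.*

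*Proof of (a).* We reduce from deciding whether a directed graph $H$ on $\nu\ge2$ vertices has a Hamiltonian path from $s$ to $w$. Give every edge of $H$ the constant value $1/\nu$, and let $s$ be the seed. Attach a path $w=w_0,w_1,\dots,w_R=z$ with $R=\nu^2$. The edge entering $w_j$ has value $1/2$ before time $\nu-1+j$, and value $(1+\gamma)/2$ from then on. Set $M=\nu+R$.

Every activated nonseed has an in-neighbor activated exactly one step earlier. So a finite $T_w$ is the length of a simple path from $s$ to $w$. If there is no Hamiltonian path, every attempt on the attached path has value $1/2$, and $\pi\le2^{-R}$.

Suppose there is a Hamiltonian path. In the TV-IC model, its edges succeed and all other edges of $H$ fail with probability at least $\nu^{-\nu}(1-1/\nu)^{\nu^2}\ge(4\nu)^{-\nu}$. In the TV-LT model, its vertices fire one by one in order if each threshold lies in a suitable interval of length $1/\nu$. In both models,

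$$\pi\ge(4\nu)^{-\nu}\left(\frac{1+\gamma}{2}\right)^R.$$

The ratio between the two cases is $2^{\Omega(n)}$. $\square$

*Proof of (b).* We reduce from deciding whether a graph $H$ with $\nu$ vertices and $\mu\ge2$ edges has a vertex cover of size at most $k\le\nu$. The seed activates each vertex of $H$ independently with probability $\rho=4^{-\nu}$. Layer $0$ has one vertex for each edge of $H$, which fires as soon as either endpoint reaches it.

Layers $1,\dots,R$ each consist of $W$ *gates*. A gate has two private in-neighbors, called *samplers*. Its response is $(1-\gamma)/2$ to one arrival and $1$ to two. A sampler is an LT vertex with equal weights, summing to one, on the preceding layer. The target $z$ is a sampler of layer $R$, and $M=n$.

Let $P_j$ be the fraction of layer $j$ that fires. Given layer $j$, the gates of the next layer fire independently with probability $P_j-\gamma P_j(1-P_j)$. If $P_0=1$, then $z$ fires surely. If $P_j\le1-1/\mu$, the firing probability is at most

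$$\left(1-\frac\gamma\mu\right)P_j\le1-\frac1\mu-\frac\gamma{2\mu}.$$

By Hoeffding's inequality, $P_{j+1}$ then exceeds $1-1/\mu$ with probability at most $e^{-W\gamma^2/(2\mu^2)}$. Until this happens, the expected fraction shrinks by a factor $1-\gamma/\mu$ per layer. Therefore

$$\Pr[T_z<\infty\mid P_0<1]\le(1-\gamma/\mu)^R+R\,e^{-W\gamma^2/(2\mu^2)}.$$

We can make this at most $\rho^{\nu+1}$ with $R$ and $W$ polynomial in $\nu$.

If a cover of size at most $k$ exists, then $\pi\ge\rho^k$. Otherwise, $P_0=1$ requires at least $k+1$ vertices of $H$ to fire, so $\pi\le(2^\nu+1)\rho^{k+1}$. The ratio is at least $2^{\nu-1}$, and $n$ is polynomial in $\nu$. $\square$

## 6 Conclusions

We showed that the activation probability of a single vertex, however small, admits an FPRAS in threshold models with decaying subadditive responses, integer times, and rational data. The algorithm uses neither live edges nor RI sets. We also showed that neither assumption can be relaxed by a constant factor unless NP $\subseteq$ BPP.

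Two questions remain. First, our polynomial has high degree and we have not implemented the algorithm, so it is open whether the $\tilde O(nm\epsilon^{-2})$ time known for static reliability [8] can be approached for thresholds. Second, Theorem 2(b) exhibits one hard family of nearly subadditive responses. It does not classify individual responses that violate (S), and some of them may remain tractable.
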